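# Optimal Lower Bounds for Reaching Flat Minima: The $\sqrt D/2$ Guarantee of the Wolkowicz-Styan Upper Bound Is NP-Hard to Improve

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat minima of a neural network (NN) are often sought by reducing a surrogate for the largest eigenvalue $\lambda_1$ of the loss Hessian. Omae et al. recently derived the gradient of one surrogate, the Wolkowicz-Styan (WS) upper bound, for three-layer NNs with the cross-entropy loss, and based Hessian Spectral Range (HSR) regularization on it. This study determines how far that approach can be improved in the worst case. With $D$ parameters, minimizing the WS upper bound over the global minima gives a $\lambda_1$ within a factor $(1+\sqrt D)/2$ of the least possible. For sigmoid NNs of any fixed even width, we prove that this factor is asymptotically optimal in two senses. First, achieving $(1-\varepsilon)\sqrt D/2$ is NP-hard, even when all global minima are known explicitly and a near-minimizer of the WS upper bound is supplied. Second, there are training sets on which HSR regularization, started at the flattest global minimum, increases $\lambda_1$ by a factor of at least $(1-\varepsilon)\sqrt D/2$. For odd widths, the constant is smaller by less than 6%. Both results follow from a construction whose global minima form a torus, up to symmetry, with a prescribed Hessian eigenspectrum.

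## I. Introduction

The flatness hypothesis links generalization to low curvature of the loss [1]. It has motivated methods such as Hessian trace regularization [2] and Sharpness-Aware Minimization (SAM) [3]. Omae et al. expressed the WS upper bound [4] on $\lambda_1$ in closed form for three-layer NNs [5], and then derived its steepest descent direction [6]. In their experiments, this direction gave flatter minima than trace regularization.

Two questions remain. How much sharper than the flattest minimum can the resulting solution be? Could a tighter bound, more traces, or a different algorithm give a better guarantee?

This study answers both questions. An elementary inequality limits the excess sharpness to a factor $(1+\sqrt D)/2$. We show that HSR regularization can lose essentially this whole factor, and that no polynomial-time method can guarantee an asymptotically smaller one unless $\mathrm P=\mathrm{NP}$. We also show that the WS upper bound itself is NP-hard to minimize within any fixed power of $D$.

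## II. Related works

### A. Guarantees for Sharpness Reduction

Ahn et al. [7] gave efficient algorithms for a local notion of flatness based on the Hessian trace. Gatmiry et al. [8] proved global convergence of trace minimization for linearly independent inputs, fixed output weights, and a class of activations with $f',f'''>0$. The flattest minima have also been characterized for matrix factorization and linear NNs [9], [10]. Dinh et al. [11] showed that equivalent parameters can differ arbitrarily in sharpness.

### B. Hardness of Training

Minimizing the loss is NP-hard for small threshold, sigmoid and ReLU networks [12]–[14]. Closer to our question, Celentano et al. [15] proved hardness, under randomized reductions, of choosing an interpolating network of least $\mathcal F_1$ norm. These results do not concern curvature.

### C. Originality of This Study

We know of no earlier hardness-of-approximation result for selecting the flattest global minimum of an NN. In our instances the loss is trivial to minimize, so the hardness comes entirely from flatness.

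Several ingredients are classical. Identifiability of sigmoid NNs is due to Sussmann [16], and its proof through complex poles to Fefferman [17]. Continua of parameters produced by redundant units appear in Fukumizu and Amari [18]. Czarnecki et al. [19] embedded prescribed patterns in loss values. Here the loss stays at its minimum while the Hessian is prescribed, at fixed width and with polynomially many samples.

## III. Overview of the Previous Model

### A. Model Assumptions and Loss Function

We use the model of [6] with the sigmoid activation $f(y)=1/(1+e^{-y})$:
$$y=Wx+b\in\mathbb R^N,\qquad z(x)=c+\sum_{n=1}^Nv_nf(y_n),\qquad x\in\mathbb R^M.$$
The parameter $\theta=(W,b,v,c)$ has dimension $D=MN+2N+1$. For $I$ samples with labels $q_i\in\{0,1\}$, the loss is
$$L(\theta)=-\sum_{i=1}^I\Big(q_i\ln f(z(x_i))+(1-q_i)\ln\big(1-f(z(x_i))\big)\Big).$$
Inputs may repeat. Let $L^*$ be the least loss and $\mathcal M$ the set of global minima. For a function $S$ of $\theta$, put $S^*=\inf_{\mathcal M}S$.

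The loss is invariant under permutations of the units and under the flips
$$(W_{n:},b_n,v_n,c)\mapsto(-W_{n:},-b_n,-v_n,c+v_n).$$
We call the images of a set under these $2^NN!$ symmetries its *copies*.

### B. Wolkowicz-Styan Upper Bound

Let $H$ be the Hessian of $L$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of mean $\mu$ and standard deviation $\sigma$. By [4],
$$\lambda_1\le\lambda_{\sup}:=\mu+\sqrt{D-1}\,\sigma .$$
HSR regularization [6] is the update
$$\theta^{(t+1)}=\theta^{(t)}-\gamma_1\nabla L(\theta^{(t)})-\gamma_2\nabla\lambda_{\sup}(\theta^{(t)}).\tag{1}$$
This is gradient descent on $\Phi=L+\gamma\lambda_{\sup}$, where $\gamma=\gamma_2/\gamma_1>0$.

We also write $\lambda^{(p)}=(\sum_d|\lambda_d|^p)^{1/p}$, so that $\lambda^{(1)}=\operatorname{tr}H$ on $\mathcal M$. We call $\lambda_1$, $\lambda_{\sup}$ and $\lambda^{(p)}$ *measures* and apply them to any symmetric $D\times D$ matrix. The matrix norm $\|\cdot\|$ is the operator norm.

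## IV. Lower Bounds for Reaching Flat Minima

Throughout, $N\ge2$ is fixed, and
$$G=\lfloor N/2\rfloor,\qquad\rho=G/N,\qquad\kappa=\sqrt{\rho(1-\rho)}.$$
Thus $\kappa=1/2$ for even $N$, and $\kappa\ge\sqrt2/3>0.47$ for odd $N$.

### A. Main Theorem

We first record what the WS upper bound guarantees on every training set.

**Proposition 1.** *On $\mathcal M$ we have $\lambda_{\sup}\le\frac{1+\sqrt D}2\lambda_1$. Consequently:*

1. *If $\lambda_{\sup}(\theta)\le(1+\varepsilon)\lambda_{\sup}^*$, then $\lambda_1(\theta)\le(1+\varepsilon)\frac{1+\sqrt D}2\lambda_1^*$.*
2. *If $\theta'\in\mathcal M$ and $\Phi(\theta)\le\Phi(\theta')$, then $\lambda_1(\theta)\le\frac{1+\sqrt D}2\lambda_1(\theta')$.*

*Proof.* See Appendix B-A. ∎

The main theorem shows that this guarantee cannot be improved efficiently. It also covers the other rows of the following table, in which $p$ is any fixed positive integer.

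| Supplied measure $S$ | Target $T$ | Hard factor $\Gamma$ | Factor achieved by any minimizer of $S$ |
|---|---|---|---|
| $\lambda_{\sup}$ | $\lambda_1$ | $\kappa\sqrt D$ | $(1+\sqrt D)/2$ |
| $\lambda^{(p)}$ | $\lambda_1$ | $(\rho D)^{1/p}$ | $D^{1/p}$ |
| $\lambda^{(1)}$ | $\lambda_{\sup}$ | $(\rho/\kappa)\sqrt D$ | $D$ |
| none | any measure | $D^p$ | — |

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and a row of the table. A polynomial-time algorithm maps each 3-CNF formula to a training set with rational inputs and a tolerance $\eta_0>0$ that is inverse polynomial in the size of the formula. The set $\mathcal M$ consists of the copies of an explicit torus, and it contains an explicit point $\theta_0$ with the following properties.*

- *(a) In the first three rows, $S(\theta_0)\le(1+\varepsilon)S^*$, and every exact minimizer of $S$ on $\mathcal M$ has $T\ge(1-\varepsilon)T(\theta_0)$.*
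- *(b) If the formula is satisfiable, then $T(\theta_0)\ge(1-\varepsilon)\,\Gamma\,T^*$.*
- *(c) If it is not, then $T(\theta)\ge(1-\varepsilon)T(\theta_0)$ for every $\theta\in\mathbb R^D$ with $L(\theta)\le L^*+\eta_0$.*

*Proof.* See Appendix B-C. ∎

Suppose that an algorithm, given the torus and $\theta_0$, always returns a $\theta$ with
$$L(\theta)\le L^*+\eta_0\quad\text{and}\quad T(\theta)\le(1-\varepsilon)^3\,\Gamma\,T^*.$$
Then $T(\theta)/T(\theta_0)$ is at most $(1-\varepsilon)^2$ for satisfiable formulas and at least $1-\varepsilon$ otherwise. Evaluating this ratio numerically decides satisfiability, so the task is NP-hard. For even $N$, the first row matches Proposition 1, including the leading constant.

### B. Sharpening by HSR Regularization

For the update (1) itself, no complexity assumption is needed.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $M$, there are a training set with $\lambda_1^*>0$ and numbers $\eta_0,\bar\gamma>0$ with the following property. If $\gamma_1,\gamma\in(0,\bar\gamma]$ and $L(\theta^{(0)})\le L^*+\eta_0$, then the iterates (1) satisfy*
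$$\liminf_{t\to\infty}\lambda_1(\theta^{(t)})\ge(1-\varepsilon)\,\kappa\sqrt D\,\lambda_1^*.$$
*Every global minimizer of $\Phi$ satisfies the same lower bound.*

*Proof.* See Appendix B-D. ∎

In particular, $\theta^{(0)}$ may be the flattest global minimum, where plain gradient descent would remain. By Proposition 1, no descent on $\Phi$ from that point can lose more than $(1+\sqrt D)/2$.

### C. Prescribing the Hessian on a Torus of Minima

Both theorems rest on the following construction.

**Theorem 3.** *Let $m,r$ be positive integers, $\Lambda\ge1$ and $\eta\in(0,1)$. For $k=1,\dots,Gr$, let $a_k\in\{0,\pm1\}^m$, and let $\varphi_k:\mathbb R\to[0,\Lambda]$ be $\Lambda$-Lipschitz. There are a training set with rational inputs of dimension $M=N+2m+r+(N\bmod2)$ and numbers $C,A\ge1$ such that:*

*(i) $\mathcal M$ is the disjoint union of the copies of an explicit product of $m$ smooth circles. The $j$-th circle carries a smooth function $\xi_j$ onto $[-1,1]$, which is critical only at the two points where $\xi_j=\pm1$. On $\mathcal M$, the kernel of $H$ is the tangent space of $\mathcal M$.*

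*(ii) On each copy there are fixed orthonormal vectors $\mathbf q_k$ with*
$$\|H(\theta)/C-B(\xi)\|\le\eta,\qquad B(\xi)=\sum_{k=1}^{Gr}\varphi_k(a_k^\top\xi)\,\mathbf q_k\mathbf q_k^\top .$$
*If each $\varphi_k$ has a $\Lambda$-Lipschitz derivative, the same bound holds for the derivative of $H/C-B$ along every unit tangent vector.*

*(iii) If $L(\theta)-L^*\le1/A$, then $\operatorname{dist}(\theta,\mathcal M)^2\le A\,(L(\theta)-L^*)$.*

*(iv) $I$, $A$, and the magnitudes and denominators of the inputs are polynomially bounded in $m,r,\Lambda,1/\eta$. If the $\varphi_k$ are piecewise linear with rational data, the construction takes polynomial time.*

*Proof.* See Appendix B-B. ∎

The construction arranges the units in pairs with opposite output weights. When the two units of a pair have equal pre-activations, they cancel in $z$, but their parameter gradients do not cancel. Moving the pair into or out of saturation therefore changes the Hessian without changing the loss. This controls about $\rho D$ eigenvalues. For even $N$ that is half of them, which is asymptotically the rank at which the WS upper bound is loosest.

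## V. Discussion

### A. What Can Still Be Improved

Theorem 1 applies to every polynomial-time method that reaches the stated loss tolerance, including methods that use $\nabla\lambda_1$ directly. By the second row, minimizers of higher traces have better guarantees. By the last row, those minimizers cannot be found efficiently. A better worst-case guarantee must therefore restrict the data or the architecture.

### B. Relation to the Reported Experiments

The Cauchy-Schwarz inequality gives $\lambda_{\sup}\le\lambda^{(2)}$. The factor in Proposition 1(1) can thus be replaced by $\lambda^{(2)}/\lambda_1$ at a flattest minimum, which is small when a few eigenvalues dominate. Moreover, the training experiments in [6] use $D=13$, where $(1+\sqrt D)/2<2.31$. They are consistent with our results, but a large gap could not have appeared at that size.

## VI. Limitations and Future Work

Our training sets are artificial. They have many more samples than parameters, and they repeat inputs with both labels. The implied constants grow very rapidly with $N$, and one of them comes from a compactness argument. Theorem 2 concerns small step sizes and weak regularization, and it gives no convergence rate.

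The exact constant for odd $N$ remains open, as does the gap between $\sqrt D$ and $D$ in the third row of the table. Growing widths, linearly independent inputs, and other activations are also left for future work.

## Appendix A. Preliminaries

Implied constants may depend on $N$. We write $\ell=\ln2$.

### A. Sites

A *site* $(x,t)$, where $e^t=m_1/m_0$ in lowest terms, consists of $m_1$ samples $(x,1)$ and $m_0$ samples $(x,0)$. Its loss is strictly convex in $z(x)$ and least at $z(x)=t$. There its second derivative is $\alpha=m_0m_1/(m_0+m_1)\ge1/2$.

Suppose that a training set is a list of sites and that some parameter *fits* them all, meaning $z(x)=t$. Then $\mathcal M$ is the set of such parameters, and
$$H=\sum_{\text{sites}}\alpha\,\nabla_\theta z(x)\,\nabla_\theta z(x)^\top\quad\text{on }\mathcal M.\tag{2}$$
Since $|f''|\le f'$, the second derivative of a site's loss is everywhere at least $\alpha e^{-|z-t|}$. Hence, for every site and every $\theta$,
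$$L(\theta)-L^*\ge\frac{\min(|z(x)-t|,1)^2}{4e}.\tag{3}$$

### B. Networks on a Line

An *$N$-unit function* has the form $Y(\tau)=c+\sum_{n=1}^Nv_nf(a_n\tau+b_n)$. A *variation* of $Y$ is its derivative along a direction in these parameters.

We use the following classical fact [20, Part V, Problem 75]. A nonzero exponential polynomial $\sum_iP_i(\tau)e^{\beta_i\tau}$, with real polynomials $P_i$ and distinct real $\beta_i$, has fewer than $\sum_i(1+\deg P_i)$ real zeros.

**Lemma 1.** *(a) As $(a,b)$ ranges over distinct pairs with $a>0$, the functions $1$, $f(a\tau+b)$, $f'(a\tau+b)$ and $\tau f'(a\tau+b)$ are linearly independent over $\mathbb R$.*

*(b) Two $N$-unit functions that agree at $2\cdot4^N$ points agree everywhere. A variation that vanishes at that many points vanishes everywhere.*

*Proof.* (a) In a nontrivial relation, take an occurring pair with the largest $a$. The point $\tau_0=(-b+\mathrm i\pi)/a$ is a pole for this pair and for no other occurring pair. The term $(\beta+\beta'\tau)f'(a\tau+b)$ has a double pole there unless $\beta+\beta'\tau_0=0$. As $\tau_0$ is not real, $\beta=\beta'=0$. The simple pole of $f(a\tau+b)$ then forces its coefficient to vanish too, a contradiction.

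(b) Clearing denominators turns the difference into a sum of at most $4^N$ exponentials. It turns a variation into a sum of at most $3^N$ exponentials with affine coefficients. Apply the zero count. ∎

The next lemma excludes approximate fits with diverging parameters.

**Lemma 2.** *Let $Y(\tau)=\sum_{n=1}^N(-1)^{n+1}f(\ell(1+n\tau))$. There is an integer $Z\ge2\cdot4^N$ such that every sequence of $N$-unit functions converging to $Y$ at $\tau=1,\dots,Z$ has bounded parameters.*

*Proof.* Otherwise, a diagonal choice gives functions $Y_k$ that converge to $Y$ at every positive integer and whose parameter norms tend to infinity. Pass to a subsequence on which each slope has a fixed sign and each pre-activation $y_{kn}(\tau)$, $\tau\in\mathbb N$, converges in $[-\infty,\infty]$.

Call a unit *regular* if its slope and offset have finite limits $\bar a_n,\bar b_n$. For any other unit, the limit of $y_{kn}(\tau)$ is monotone in $\tau$ and finite for at most one $\tau$. After a flip, it is $+\infty$ for all large $\tau$. Thus, at all large integers,
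$$Q_k(\tau):=\prod_n\big(1+e^{-y_{kn}(\tau)}\big)\longrightarrow Q(\tau):=\prod_{n\text{ regular}}\big(1+e^{-\bar a_n\tau-\bar b_n}\big).$$

The sequence $Y_kQ_k$ is a sum of $2^N$ geometric sequences in $\tau$ with positive ratios. It is therefore annihilated by a product of $2^N$ operators $\beta E-(1-\beta)$, where $E$ is the shift and $\beta\in(0,1)$. Pass to a subsequence on which all the $\beta$ converge. Then, for large $\tau$, $YQ$ satisfies a nonzero linear recurrence with nonnegative characteristic roots.

Hence $YQ$ equals an exponential polynomial at all large integers. By clearing the denominators of $Y$ and counting zeros, it equals that exponential polynomial identically. So every pole of $Y$ is a zero of $Q$.

The poles of $Y$ have the $N$ distinct real parts $-1/n$, whereas the zeros of one factor of $Q$ share the real part $-\bar b_n/\bar a_n$. All $N$ units are therefore regular, with nonzero slopes and distinct values of $\bar b_n/\bar a_n$. By Lemma 1, the limit units and the constant are linearly independent on $\{1,\dots,2\cdot4^N\}$. The output weights and bias consequently converge as well, a contradiction. ∎

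## Appendix B. Proofs

### A. Proof for Proposition 1

On $\mathcal M$ we have $H\succeq0$. Scale so that $\lambda_1=1$. Then $\lambda_d^2\le\lambda_d$, so $\sigma^2\le\mu(1-\mu)$. Since $(\mu-\frac12)^2+\mu(1-\mu)=\frac14$, the Cauchy-Schwarz inequality gives
$$\lambda_{\sup}-\tfrac12\le\big(\mu-\tfrac12\big)+\sqrt{D-1}\sqrt{\mu(1-\mu)}\le\tfrac12\sqrt D .$$
Claim 1 follows from $\lambda_1\le\lambda_{\sup}$. In Claim 2, $L(\theta)\ge L(\theta')$ forces $\lambda_{\sup}(\theta)\le\lambda_{\sup}(\theta')$, and the same inequalities apply. ∎

The other entries in the last column of the table follow from $\lambda_1\le\lambda^{(p)}\le D^{1/p}\lambda_1$ and $\lambda^{(1)}/D\le\lambda_{\sup}\le\lambda^{(1)}$ on $\mathcal M$.

### B. Proof for Theorem 3

The training set consists of a *frame*, which determines $\mathcal M$, and *probes*, which dominate $H$.

#### 1) The Frame

The input space has the following basis vectors:

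- anchors $e_1,\dots,e_N$, whose span we identify with $\mathbb R^N$;
- $e_j^{\rm v}$ and $e_j^{\rm c}$ for $j\le m$;
- $e_i^{\rm p}$ for $i\le r$;
- for odd $N$ only, one further vector $e^{\rm s}$.

The non-anchor columns of $W$ are written $w_j^{\rm v},w_j^{\rm c},w_i^{\rm p},w^{\rm s}$ accordingly. Define the anchor directions
$$\begin{aligned}
d_0&=(1,2,\dots,N),& d_1&=(1,1,2,2,\dots,G,G),\\
d_2&=(G,1,1,\dots,G-1,G-1,G),& d_3&=(0,0,3,4,\dots,N),\\
d_4&=(1,\dots,N-1,0).
\end{aligned}$$
For odd $N$, a last entry $N$ is appended to $d_1$ and $d_2$.

Put $F(y)=\nu\sum_n(-1)^{n+1}f(y_n)$, with $\nu>0$ fixed below. Let $R\ge4$ be an integer. Put $t_0=0$ for even $N$ and $t_0=\ln(1+1/R)$ for odd $N$.

The *line* $[x,d,Y]$ is the list of sites $(x+\tau d,Y(\tau))$ for $\tau=1,\dots,Z$, with $Z$ from Lemma 2. The frame consists of:

- **(F1)** $[x,d_0,F(\ell(x+\tau d_0))]$ for $x\in\{\mathbf 1,0,e_1,\dots,e_N\}$, where $\mathbf 1=\sum_ne_n$;
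- **(F2)** $[e_i^{\rm p},d_0,F(\ell\tau d_0)]$ for each $i$;
- **(F3)** $[e_j^{\rm v},d,F(\ell\tau d)]$ for each $j$ and $d\in\{d_1,d_2\}$;
- **(F4)** for each $j$, the line $[e_j^{\rm c},d_3,F(\ell\tau d_3)+\nu/2]$ and the single site $(4e_1-4e_2+e_j^{\rm v}-e_j^{\rm c},\,F(0)+\nu/2)$;
- **(F5)** for odd $N$, $[e^{\rm s},d_4,F(\ell\tau d_4)-\nu/2+t_0]$.

Apart from the term $t_0$, each target is $\nu$ times a rational number from a finite set that depends only on $N$. Take $\nu/\ell$ to be a common denominator of this set. Then every $e^t$ is rational. The multiplicities are $O(R)$ in (F5) and $O(1)$ elsewhere.

Next, $f(\omega+h)-f(\omega-h)=\sinh h/(\cosh h+\cosh\omega)$. Solving a quadratic in $e^h$ gives
$$f(\omega+h)-f(\omega-h)=\tfrac12\iff h=\psi(\omega):=\ln\Big(\cosh\omega+\sqrt{\cosh^2\omega+3}\Big).\tag{4}$$
The function $\psi$ is even and tends to infinity. It is strictly convex because $\psi'=\sinh\omega/\sqrt{\sinh^2\omega+4}$. Since $2\psi(0)=\ln9<4\ell$, the set
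$$\mathcal C=\{(u,\omega):\psi(\omega)+\psi(u-\omega)=4\ell\}$$
is a smooth closed convex curve. The function $u$ is critical on $\mathcal C$ exactly when $\omega=u/2$. This happens at the two points with $u=\pm u_*$, where $u_*=2\operatorname{arcosh}(13/8)\in(2,4\ell)$.

Let $\mathcal T\cong\mathcal C^m$ be the set of parameters with
$$c=0,\quad b=0,\quad v_n=(-1)^{n+1}\nu,\quad We_n=\ell e_n,\tag{5}$$
$$w_i^{\rm p}=0,\quad w_j^{\rm v}=u_j\sum_{n\le2G}e_n,\quad w_j^{\rm c}=\omega_j(e_1+e_2)+\psi(\omega_j)(e_1-e_2),\quad(u_j,\omega_j)\in\mathcal C,$$
and, for odd $N$, $w^{\rm s}=f^{-1}(t_0/\nu)\,e_N$. Set $\xi_j=u_j/u_*$. We call the parameters in (5) the *core*. Different copies of $\mathcal T$ have different cores.

**Lemma 3.** *The parameters that fit the frame are exactly the copies of $\mathcal T$. There, the kernel of the Jacobian of the frame outputs is the tangent space.*

*Proof.* By Lemma 1(b), a parameter that fits a line reproduces its target function for all $\tau$.

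Consider first (F1) with $x=\mathbf 1$, and flip units so that all slopes are nonnegative. By Lemma 1(a), each of the $N$ terms of the target needs a unit with the same slope and offset. This uses all the units. After a permutation, $c$ and $v$ are as in (5), and $Wd_0=\ell d_0$.

On the other lines of (F1) the slopes are distinct, so each unit's offset equals that in the target. This gives (5), and the slopes on any line with direction $d$ are then $\ell d$. The same comparison shows that the following vanish:

- $w_i^{\rm p}$;
- the entries $n\ge3$ of $w_j^{\rm c}$;
- for odd $N$, the last entry of $w_j^{\rm v}$ and the first $N-1$ entries of $w^{\rm s}$.

In (F3), two units that share a slope have opposite output weights and must cancel, so their offsets agree. The pairings from $d_1$ and $d_2$ connect all of the first $2G$ units. This gives the form of $w_j^{\rm v}$.

The constant term of (F5) determines the last entry of $w^{\rm s}$. The constant term of the line in (F4), together with (4), gives the form of $w_j^{\rm c}$. At the single site, the first two pre-activations are $u_j-\omega_j\pm(4\ell-\psi(\omega_j))$, and the other units contribute $F(0)$. By (4), this site is fitted exactly when $(u_j,\omega_j)\in\mathcal C$. Conversely, every point of $\mathcal T$ fits the frame.

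Now let $\dot\theta$ lie in the kernel at a point of $\mathcal T$. By Lemma 1(b), its variation vanishes identically on each line. Lemma 1(a) applied to (F1) shows that the core does not vary. Each other line then gives $\sum_nv_n\dot y_nf'(y_n(\tau))\equiv0$, with $\dot y_n$ independent of $\tau$. By Lemma 1(a):

- a unit with an unshared positive slope has $\dot y_n=0$;
- two units with a shared positive slope have equal $\dot y_n$;
- the units of slope zero satisfy the linearization of their constant-term equation.

The left side of the equation in (4) has positive derivative in $h$, so its linearization is $\dot h=\psi'(\omega)\dot\omega$. Hence only the $(u_j,\omega_j)$ vary. The single site gives $\psi'(\omega_j)\dot\omega_j+\psi'(u_j-\omega_j)(\dot u_j-\dot\omega_j)=0$, which is tangency to $\mathcal C$. The symmetries carry the conclusion to the other copies. ∎

#### 2) Approximate Fits

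**Lemma 4.** *Let $\mathcal E(\theta)$ be the largest value of $|z(x)-t|$ on the frame. If $R\,\mathcal E(\theta)$ is below a positive constant, then $\theta$ is within $O(R\,\mathcal E(\theta))$ of a copy of $\mathcal T$ in the maximum norm.*

*Proof.* Consider a fixed smooth system of equations whose zero set is a compact manifold, with tangent space equal to the kernel of the Jacobian. Suppose that every sequence whose residual tends to zero is bounded. Then a small residual forces a point near the zero set. Taylor expansion at the nearest zero bounds the distance by a constant times the residual.

We apply this observation to two subsystems: (F1) with one line of (F2), and (F1) with (F3) and (F4) for one $j$. Neither depends on $i,j,m,r,R$. By the proof of Lemma 3, only boundedness remains to be checked.

Take a sequence with vanishing residual, and pass to a subsequence on which all parameters converge in $[-\infty,\infty]$. By Lemmas 2 and 1, after a symmetry, $c$, $v$ and $Wd_0$ converge to their values on $\mathcal T$. On a line where its slope is bounded, a unit with an infinite limiting offset contributes only a constant. It cannot supply a nonconstant term of the target. Hence the core, $w^{\rm p}$, the entries $n\ge3$ of $w^{\rm c}$, and any unpaired entry of $w^{\rm v}$ converge to their values on $\mathcal T$.

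The line in (F4) now gives $f(w_1^{\rm c})-f(w_2^{\rm c})\to1/2$, where subscripts denote entries. Thus $\lim w_1^{\rm c}\ge0\ge\lim w_2^{\rm c}$. In (F3), a unit with a finite limiting offset forces its partner to have one too. So the first $2G$ entries of $w^{\rm v}$ have limits that are all finite or all infinite.

Suppose they are all infinite. Then (F3) gives $\sum_{n\le2G}(-1)^{n+1}f(w_n^{\rm v})\to0$. At the single site, $y_1\le w_1^{\rm v}+O(1)$ and $y_2\ge w_2^{\rm v}-O(1)$. The output there has limit superior at most $F(0)$, contradicting the target $F(0)+\nu/2$.

The limits are therefore finite and equal. If $w_1^{\rm c}\to+\infty$ or $w_2^{\rm c}\to-\infty$, the first pair contributes at most zero to the single site in the limit, which gives the same contradiction. Both subsystems thus have error $O(\mathcal E)$. For small $\mathcal E$, all subsystems select the same copy, because they share the core.

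For (F5), replace the core by its exact value, which changes the outputs by $O(\mathcal E)$. With $\varsigma=\nu f(w_N^{\rm s})-t_0$, we obtain
$$\varsigma+\sum_{n<N}v_n\big(f(w_n^{\rm s}+n\ell\tau)-f(n\ell\tau)\big)=O(\mathcal E),\qquad\tau=1,\dots,Z.$$
This is a fixed system in $(\varsigma,w_1^{\rm s},\dots,w_{N-1}^{\rm s})$. By Lemma 1, zero is its only solution, even when infinite offsets are allowed, and its Jacobian there is injective. These unknowns are therefore $O(\mathcal E)$. Finally, $1/(2R)\le t_0\le1/4$, so inverting $f$ gives an error $O(R\mathcal E)$ in $w_N^{\rm s}$. ∎

#### 3) The Probes

Identify $k$ with a pair $(g,i)$, where $g\le G$ and $i\le r$. Let $\mathbf q_k$ be the parameter direction that changes $w_i^{\rm p}$ by $(e_{2g-1}-e_{2g})/\sqrt2$. These directions are orthonormal.

For an integer $K\ge1$, put
$$\Delta=\ell/K^2,\qquad\zeta_\tau=\frac{\tau\Delta}{Ku_*},\qquad J=4Km+\lceil\log_2R\rceil .$$
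For each $k$ and each integer $|\tau|\le4K^3(m+1)$, choose an integer $R_{k\tau}$ within $1$ of $R\sqrt{\varphi_k(\zeta_\tau)}$. Add the site $(x_{k\tau},t_0)$ with
$$x_{k\tau}=K\sum_ja_{kj}e_j^{\rm v}-\frac\tau{K^2}(e_{2g-1}+e_{2g})+J\!\!\sum_{\substack{n\le2G\\n\ne2g-1,2g}}\!\!e_n+R_{k\tau}e_i^{\rm p}+e^{\rm s},$$
omitting $e^{\rm s}$ for even $N$.

On $\mathcal T$, both units of pair $g$ have pre-activation $Ku_*a_k^\top\xi-\tau\Delta$. The units of every other pair have equal pre-activations, which are at least $\ln R$. Any unpaired unit contributes $t_0$. Thus every point of $\mathcal T$ fits every probe, and $\mathcal M$ consists of the copies of $\mathcal T$.

Let $\chi=6(f')^2$. This is a probability density, because $\int(f')^2\,dy=\int_0^1f(1-f)\,df=1/6$. Summing over the same $\tau$, define
$$\widetilde\varphi_k(\zeta)=\sum_\tau\Delta\,\chi(Ku_*\zeta-\tau\Delta)\,\varphi_k(\zeta_\tau).$$

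**Lemma 5.** *On $[-m,m]$ we have $|\widetilde\varphi_k-\varphi_k|=O(\Lambda/K)$. If $\varphi_k'$ is $\Lambda$-Lipschitz, then also $|\widetilde\varphi_k'-\varphi_k'|=O(\Lambda/K)$.*

*Proof.* The functions $\chi,\chi',\chi''$ are $O(e^{-|y|})$. Both bounds therefore hold with $\widetilde\varphi_k$ replaced by the convolution $\int\chi(y)\,\varphi_k(\zeta-y/(Ku_*))\,dy$.

The grid points omitted from the sum have $|\zeta_\tau|\ge m+1$, so extending it to all integers changes it by $O(\Lambda e^{-K})$. The extended sum is a Riemann sum for the convolution. Its error is at most $\Delta$ times the total variation of the integrand, hence $O(\Lambda/K^2)$. Differentiation in $\zeta$ replaces $\chi$ by $Ku_*\chi'$, which multiplies these two error bounds by $O(K)$. ∎

#### 4) Completion of the Proof

Let $P$ denote bounds that are polynomial in $m,r,\Lambda,K$ and independent of $R$.

At a probe, every unit outside pair $g$ has $|f''|\le f'=O(1/R)$. All input entries other than $R_{k\tau}$ are $O(Km+\log R)$. The first-layer gradient has entries $v_nf'(y_n)$ times an input entry or $1$, and the output-layer gradient has entries in $[0,1]$. Hence, on $\mathcal T$,
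$$\nabla_\theta z(x_{k\tau})=\sqrt2\,\nu R\sqrt{\varphi_k(\zeta_\tau)}\;f'(Ku_*a_k^\top\xi-\tau\Delta)\,\mathbf q_k+\mathbf r_{k\tau},$$
where $\mathbf r_{k\tau}$ and its unit tangential derivatives have norm at most $P\log R$. The same holds on every copy. Indeed, a symmetry applies a fixed signed permutation to the first-layer gradient and keeps the other entries in $[0,1]$.

Let $\alpha_0\ge1/2$ be the common weight of the probes, and put $C=\alpha_0\nu^2R^2/(3\Delta)$. The frame contributes $O((m+r)R)$ to (2) and to its tangential derivatives. Therefore
$$\Big\|H/C-\sum_k\widetilde\varphi_k(a_k^\top\xi)\,\mathbf q_k\mathbf q_k^\top\Big\|\le\frac{P\log R}{R},$$
and the same bound holds for unit tangential derivatives.

Along a unit tangent vector, $|a_k^\top\dot\xi|\le\sqrt m$. Choose $K$ to be a large multiple of $\lceil\sqrt m\Lambda/\eta\rceil$, and then choose $R$ polynomially large. Lemma 5 gives (ii).

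Claim (i) follows from Lemma 3 and (2), because the probe outputs are constant on $\mathcal M$. Claim (iii) follows from (3) and Lemma 4, with $A=O(DR^2)$. Claim (iv) follows from the explicit list of sites. ∎

### C. Proof for Theorem 1

#### 1) The Eigenspectrum

We may assume that each clause has three distinct variables. Let the variables be $X_2,\dots,X_m$, and let $n_c$ be the number of clauses. Add the literal $\neg X_1$ to every clause. Encode each extended clause by the vector $a\in\{0,\pm1\}^m$ of the signs of its four literals.

Write $\langle t\rangle=\min(1,\max(0,t))$. We apply Theorem 3 with $\Lambda=4$ and two kinds of eigenvalues. The *penalties* are
$$\langle1-\xi_1\rangle,\qquad\langle4(1-|\xi_j|)\rangle\ \ (j\le m),\qquad\langle-2-a^\top\xi\rangle\ \ (\text{one per clause}).$$
The remaining $n_1=Gr-1-m-n_c$ eigenvalues all equal $\beta\langle1+\xi_1\rangle$, with $\beta\in(0,1]$ chosen below. Let $\Pi$ be the projector onto their eigenvectors. The matrix $B(\xi)$ has at least $n_0=D-Gr$ zero eigenvalues, and it has three further properties.

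1. At $\xi=(-1,\dots,-1)$, it is a rank-one projector, so every measure equals $1$. Let $\theta_0$ be this point of $\mathcal T$.
2. If $\xi_1=1$ and $(\xi_2,\dots,\xi_m)\in\{\pm1\}^{m-1}$ is a satisfying assignment, then $B=\beta\Pi$.
3. If no penalty equals $1$, then the formula is satisfiable and the $n_1$ remaining eigenvalues equal $\beta$.

To see the third property, note that in this case $\xi_1>0$, all $|\xi_j|>3/4$, and $a^\top\xi>-3$ for every clause. One of the four terms of $a^\top\xi$ must then be positive, and it is not $-\xi_1$. So the signs of $\xi$ satisfy the original formula.

If some penalty equals $1$, every measure of $B$ is at least $\lambda_1(B)\ge1$.

#### 2) Completion of the Proof

Fix $\delta>0$ small in terms of $\varepsilon$. We take $r$ to be a sufficiently large constant multiple of $m+n_c$, and $o(1)$ refers to this multiple tending to infinity. Then $n_1/D\to\rho$ and $n_0/D\to1-\rho$, so
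$$\lambda_1(\Pi)=1,\quad\lambda^{(p)}(\Pi)=(1+o(1))(\rho D)^{1/p},\quad\lambda_{\sup}(\Pi)=(1+o(1))\kappa\sqrt D.\tag{6}$$
In the first three rows, $S(\Pi)/T(\Pi)=(1+o(1))\Gamma$. Choose a rational $\beta$ with $1+2\delta\le\beta S(\Pi)\le1+3\delta$. In the last row, take $\beta=D^{-p-1}$. In every row,
$$\beta T(\Pi)\le(1+4\delta)/\Gamma.\tag{7}$$
All measures are $D$-Lipschitz in the operator norm. With $\eta=\delta\beta/(4D)$, their values at $H/C$ and at $B$ differ by at most $\delta\beta/4$.

*(a)* Suppose that no penalty equals $1$. Then $S(B)\ge1+\delta$. For $\lambda^{(p)}$, this follows from $B\succeq\beta\Pi$. For $\lambda_{\sup}$, it follows from (6), $\mu\ge0$, and
$$D\sigma^2\ge n_1(\beta-\mu)^2+n_0\mu^2\ge\beta^2\frac{n_0n_1}{n_0+n_1}=(1+o(1))\,\beta^2\kappa^2D.$$
Consequently,
$$1-\delta/4\le S^*/C\le S(\theta_0)/C\le1+\delta/4.$$
Moreover, every exact minimizer of $S$ has a penalty equal to $1$, and so has $T/C\ge1-\delta/4$. Since $|T(\theta_0)/C-1|\le\delta/4$, claim (a) follows.

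*(b)* Property 2, the inequality $T(\Pi)\ge1$, and (7) give $T^*/C\le(1+\delta/4)(1+4\delta)/\Gamma$. This proves (b).

*(c)* By property 3, $T/C\ge1-\delta/4$ throughout $\mathcal M$. Within distance $1$ of $\mathcal M$ the output weights are bounded, so the third derivatives of $L$ are polynomially bounded there. By Theorem 3(iii) and (iv), an inverse polynomial $\eta_0$ ensures that $L(\theta)\le L^*+\eta_0$ places $H(\theta)$ within $\delta/(4D)$ of a Hessian on $\mathcal M$. As $C\ge1$, we get $T(\theta)/C\ge1-\delta/2$, which proves (c). ∎

### D. Proof for Theorem 2

#### 1) The Eigenspectrum

Take $m=1$ and all $a_k=1$, and choose $r$ to give the input dimension $M$. Fix $\delta\in(0,1/4)$ small in terms of $\varepsilon$.

Let $B_0(\xi)$ have one eigenvalue $\xi^2$, a further $Gr-1$ eigenvalues $(1-\xi^2)^2$, and all other eigenvalues zero. This matrix is singular and nonzero, so $\lambda_{\sup}(B_0(\xi))$ is smooth and positive. On $[-1,1]$, prescribe
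$$B(\xi)=\frac{1-\delta\xi}{\lambda_{\sup}(B_0(\xi))}\,B_0(\xi).$$
Extend its eigenvalues to $\mathbb R$ with a smooth cutoff supported in $[-2,2]$. Theorem 3, including its derivative bound, applies for some $\Lambda$. We have
$$\lambda_{\sup}(B(\xi))=1-\delta\xi,\qquad\lambda_1(B(\pm1))=1\mp\delta,\qquad\lambda_1(B(0))=\frac{1+o(1)}{\kappa\sqrt D}\quad(M\to\infty).$$

Choose $\xi_0\in(0,1)$ such that $\lambda_1(B(\xi))\ge1-2\delta$ for $\xi_0\le|\xi|\le1$. On the arcs $|\xi|\le\xi_0$, the tangential derivative of $1-\delta\xi$ is bounded away from zero, independently of $\eta$. The function $\lambda_{\sup}$ is smooth near the matrices $B(\xi)$. For large $M$ and then small $\eta$, Theorem 3(ii) therefore gives:

- the tangential derivative of $\lambda_{\sup}(\theta)$ is bounded away from zero on $\mathcal M\cap\{|\xi|\le\xi_0\}$;
- $\lambda_1\ge(1-3\delta)C$ on the rest of $\mathcal M$;
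- $\lambda_1^*\le(1+\delta)C/(\kappa\sqrt D)$.

Also, $\lambda_{\sup}\ge\lambda_1\ge\partial^2L/\partial c^2>0$ everywhere. As $\mathcal M$ is compact, $\lambda_1^*>0$.

#### 2) Completion of the Proof

The training set is now fixed, and constants may depend on it. Put $U_k=\{L\le L^*+k\eta_0\}$. By Theorem 3(i) and (iii), we can choose $\eta_0$ so that $U_3$ is compact, $\lambda_{\sup}$ is smooth near $U_3$, and
$$\operatorname{dist}(\theta,\mathcal M)=O(\|\nabla L(\theta)\|)\quad\text{on }U_3.\tag{8}$$

For small $\gamma$ and any $\theta^{(0)}\in U_1$, every point with $\Phi\le\Phi(\theta^{(0)})$ lies in $U_2$. For small $\gamma_1$, a step from $U_2$ stays in $U_3$ and lowers $\Phi$ by at least $\gamma_1\|\nabla\Phi\|^2/2$. By induction, the iterates remain in $U_2$, and all their accumulation points are critical points of $\Phi$. The global minimizers of $\Phi$ are also critical points in $U_2$.

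Let $\theta\in U_2$ be a critical point of $\Phi$, and let $\bar\theta$ be a nearest point of $\mathcal M$. From $\nabla L(\theta)=-\gamma\nabla\lambda_{\sup}(\theta)$ and (8), we get $\|\theta-\bar\theta\|=O(\gamma)$. A unit tangent vector $\mathbf t$ at $\bar\theta$ lies in the kernel of $H(\bar\theta)$. Hence
$$\gamma\,|\mathbf t^\top\nabla\lambda_{\sup}(\theta)|=|\mathbf t^\top\nabla L(\theta)|=O(\|\theta-\bar\theta\|^2)=O(\gamma^2).$$
It follows that $\mathbf t^\top\nabla\lambda_{\sup}(\bar\theta)=O(\gamma)$. For small $\gamma$, this forces $|\xi(\bar\theta)|>\xi_0$. By continuity of $\lambda_1$,
$$\lambda_1(\theta)\ge(1-4\delta)C\ge\frac{1-4\delta}{1+\delta}\,\kappa\sqrt D\,\lambda_1^*,$$
which proves the theorem. ∎
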